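\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sbase}{s_{\mathrm{base}}}

\title{ScaleSweep by Hand: A Simple Proof of the NVFP4\\
Block Scale Bounds via Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In NVFP4, sixteen FP4 values share one FP8 scale. Lin and Wan showed that a
scale of least mean square error (MSE) can be found between $4/5$ of the
rounded-down AbsMax scale and $12/7$ of the unrounded one, so that eleven
candidates suffice. Their proof of the lower bound is computer-assisted. We
give a short proof that is carried out entirely by hand. If a scale below the
bound were optimal, comparison with its double would force at least eleven
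entries onto the FP4 magnitudes $0.5$ and $1.5$. Such entries are cheap to
requantize, and completing squares shows that three other scales have a smaller
average loss. The argument needs neither optimized weights nor an enumeration
of breakpoints, and it covers subnormal scales. We also shorten the passage
from scale ratios to bit patterns and show that the constant $4/5$ is attained.
\end{abstract}

\section{Introduction}

Post-training quantization lowers the cost of serving large language models by
storing their tensors in a few bits per entry. The NVFP4 format
\citep{nvfp4} stores each entry in FP4 and attaches an FP8 scale to every block
of sixteen entries. The usual AbsMax rule chooses this scale so that the
largest entry lands near the largest FP4 value. Another scale often has smaller
error, which raises the question of how far from AbsMax one must search.

\citet{scalesweep} answered this question in their analysis of ScaleSweep.
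Under MSE, it suffices to search from three bit patterns below the rounded-down
AbsMax scale $s_0$ to seven above it. The hard part of their analysis is the
lower bound $s\ge\frac45s_0$ for an optimal scale $s$. They exclude
$s\le\frac34s_0$ by comparing $s$ with $2s$. Three ratios $s/s_0$ remain, and
each is excluded by a convex certificate. The weights of a certificate come
from a search or a linear program. Verifying it means maximizing a piecewise
affine function over the breakpoints of four interleaved grids, and only the
resulting maxima are reported.

We observe that the comparison with $2s$ is useful even when it fails to
exclude $s$. Doubling the scale can hurt only the entries that round to $s/2$
or $3s/2$. So if $s$ survives the comparison, there are many such entries, and
their number is an integer that can be rounded up. At most four entries besides
the maximum are then left, and coarse estimates suffice for them.

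This paper makes the following contributions:
\begin{itemize}
\item We prove the lower bound with its original constant and hypothesis. One
unweighted comparison handles all three remaining ratios. The numerical work
consists of substituting small numbers into explicit formulas
(Table~\ref{tab:values}).
\item We replace the three-case proof of the bit-pattern bound by a count of the
integers in one interval. With the known halving argument, this gives a
self-contained proof of the sweep range $[-3,7]$.
\item We show that the constant $4/5$ and the offset $-3$ are attained, and we
make explicit an underflow condition needed at the upper end of the range.
\end{itemize}

\section{Related Work}

\paragraph{Real-valued scales.}
When the scale is an arbitrary real number, the loss is piecewise quadratic and
can be minimized exactly \citep{idelbayev}. \citet{piso} extend this approach
to layer output error, and \citet{wei} determine the complexity of exact
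minimization for a fixed codebook. Our question concerns the minimizer over the
discrete set of FP8 scales.

\paragraph{FP4 quantization.}
The 4/6 method \citep{foursix} tries two scales per block. ScaleSearch
\citep{scalesearch} tries the bit-pattern offsets $[-2,6]$, a range chosen from
experiments, and H-Scale \citep{hscale} ranks neighboring scales by a
Hessian-weighted error. The bounds proved here are due to \citet{scalesweep},
whose proof is the only earlier one we know. We keep several of their ideas:
halving for the upper bound (also noted informally by \citealp{scalesearch}),
doubling for the lower bound, setting the largest entry against the other
fifteen, and comparing with several scales at once. For two of the three
remaining ratios, our comparison scales are also theirs. The new ingredients
are the count of entries and the closed-form estimates that it permits.

\section{Preliminary}

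\subsection{Notation}

The FP4 magnitudes are $\mathcal G=\{0,\frac12,1,\frac32,2,3,4,6\}$. For $s>0$
we call the elements of $s\mathcal G$ the \emph{levels} of $s$. For $y\ge0$, a
block $\mathbf x\in\mathbb R^n$ and weights $\mathbf w\in\mathbb R^n_{\ge0}$,
put
\[
d_s(y)=\min_{g\in\mathcal G}(y-sg)^2,
\qquad
\cL(s;\mathbf x,\mathbf w)=\sum_i w_i\,d_s(|x_i|).
\]
Since FP4 is symmetric about zero, $\cL$ is the weighted squared error of
rounding to nearest, however ties are broken. We write $\cL(s)$ when the block
and weights are fixed.

\subsection{NVFP4 Quantization}

An NVFP4 block has $n=16$ entries. Its scale is a positive FP8 E4M3 number
\citep{fp8}, that is, an element of
\begin{equation}\label{eq:scales}
\mathcal S=\{\,j2^k\le448 \;:\; j,k\in\mathbb Z,\ 1\le j\le15,\ k\ge-9\,\}.
\end{equation}
This set includes the subnormal numbers, which are those below $2^{-6}$. We
regard the tensor-wide scale as fixed and already divided out, and define
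\[
M=\max_i|x_i|,\qquad \sbase=M/6,\qquad s_0=\lfloor\sbase\rfloor_{\mathrm{FP8}}.
\]
Here $\lfloor\cdot\rfloor_{\mathcal F}$ rounds down to a value of the format
$\mathcal F$. We write $I(v)$ for the bit pattern of $v$ read as an integer
(Appendix~\ref{app:fp}).

\section{Method}

\subsection{Optimization Objective}

A scale is \emph{optimal} if it minimizes $\cL$ over $\mathcal S$. The choice
$\mathbf w=\mathbf 1$ gives the MSE objective, and general weights give the
weighted (WMSE) objective.

\subsection{Block Scale Optimization}

The following three lemmas are those of \citet{scalesweep}, with the same
numbering. Only the last sentence of Lemma~\ref{lem:bits} is added. All three
are proved from the definitions in Appendix~\ref{app:proofs}.

\paragraph{Block Scale Upper Bound}
A scale that leaves its two largest levels unused can be halved at no cost.

\begin{lemma}\label{lem:upper}
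If $s>M/3.5=\frac{12}{7}\sbase$, then
$\cL(s/2;\mathbf x,\mathbf w)\le\cL(s;\mathbf x,\mathbf w)$.
\end{lemma}

The next lemma converts a ratio of scales into a distance between bit patterns.

\begin{lemma}\label{lem:bits}
Let $\mathcal F$ be an EeMm format, let $1\le\alpha\le2$ and let $x>0$. Then
\[
I(\lfloor\alpha x\rfloor_{\mathcal F})-I(\lfloor x\rfloor_{\mathcal F})
\le\big\lceil(1-1/\alpha)\,2^{m+1}\big\rceil .
\]
If $x$ is a value of $\mathcal F$, the ceiling may be replaced by a floor.
\end{lemma}

\paragraph{Block Scale Lower Bound}
A scale that clips the largest entry too heavily cannot recover the loss on the
other fifteen. This is the statement that previously relied on a computer.

\begin{lemma}\label{lem:lower}
Let $n=16$, $\mathbf w=\mathbf 1$ and $\frac{11}{7}s_0\le448$. Then every
optimal scale $s$ satisfies $s\ge\frac45s_0$.
\end{lemma}

Together, the lemmas give the sweep range.

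\begin{theorem}\label{thm:main}
Let $s$ be the smallest optimal scale of a block.
\begin{enumerate}
\item[(i)] For any $n$ and $\mathbf w$, we have
$s\le\max\{\frac{12}{7}\sbase,\,15\cdot2^{-9}\}$. If $s_0\ge2^{-6}$, then
$I(s)\le I(s_0)+7$.
\item[(ii)] Under the hypotheses of Lemma~\ref{lem:lower}, we have
$s\ge\frac45s_0$ and $I(s)\ge I(s_0)-3$.
\end{enumerate}
\end{theorem}

The provisos in (i) concern only underflow, where $s/2$ may not be an FP8
number. They are left implicit by \citet{scalesweep}, and the second example
below shows that they cannot be dropped.

\section{Examples}

\paragraph{Sharpness of the Lower Bound}
Let $\mathbf x$ have one entry $90$, six entries $72$ and nine entries $6$.
Then $s_0=15$, and under MSE we have $\cL(12)=18^2=324$. Every other scale is
worse:
\begin{itemize}
\item For $s\le11$, the largest entry alone costs at least $24^2$.
\item For $s\in\{14,15,16,20\}$, the entries $72$ cost at least $6\cdot8^2=384$.
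\item Direct evaluation gives $\cL(13)>360$, $\cL(18)=405$ and $\cL(22)=445$.
\item For $s\ge24$, the entries $6$ cost $324$. Moreover, $90$ and $72$ are not
both levels, because no two elements of $\mathcal G$ have ratio $5/4$.
\end{itemize}
The unique optimum is therefore $12=\frac45s_0$, at offset $-3$.

\paragraph{Underflow}
In units of $2^{-9}$, let $\mathbf x=(13,0,\dots,0)$, so that $s_0=2$. Under MSE
the scales with zero loss are $13$ and $26$. Both exceed $\frac{12}{7}\sbase$,
and both have offset at least $11$.

\section{Conclusion}

The ScaleSweep bounds can be proved without a computer. Comparing a small scale
with its double shows that most of the block rounds to two low levels. Once
those entries are counted, completing squares yields the sharp constant $4/5$.

\section*{Limitations}

Our proof still ends by substituting three pairs of integers into its formulas.
Like the original, the lower bound concerns MSE and blocks of size sixteen. The
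lower offset $-8$ that ScaleSweep uses for WMSE is an empirical choice, and we
make no claim about it.

\appendix

\section{Floating-Point Representation}\label{app:fp}

An EeMm format has $e$ exponent bits and $m$ mantissa bits. We use two
properties, both immediate from the encoding. Every positive finite value,
normal or subnormal, equals $j2^k$ for some integers $j,k$ with
$1\le j<2^{m+1}$. The bit pattern $I$ numbers the nonnegative finite values
$0,1,2,\dots$ in increasing order. In E4M3, for example, $I(j2^{-9})=j$ for
$0\le j\le15$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
This is the argument of \citet{scalesweep}. As $|x_i|<3.5s$, a level of $s$
nearest to $|x_i|$ lies in $\frac s2\{0,1,2,3,4,6\}$. It is therefore also a
level of $s/2$, and $d_{s/2}(|x_i|)\le d_s(|x_i|)$ for every $i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bits}}

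\begin{proof}
Put $N=2^{m+1}$. The left side counts the values of $\mathcal F$ in
$(x,\alpha x]$. We bound instead the count of all numbers $j2^k$ in this
interval with $j,k\in\mathbb Z$ and $1\le j<N$. That count is unchanged when $x$
is doubled, so we may assume $N/2\le x<N$.

The numbers counted are now integers, and those above $N$ are even. Hence the
strictly increasing map $z\mapsto\min\{z,(z+N)/2\}$, which fixes $x$, sends them
to distinct integers in $(x,x+\lambda]$, where
\[
\lambda=\min\big\{(\alpha-1)x,\ N/2-(1-\alpha/2)x\big\}\le(1-1/\alpha)N .
\]
For the inequality, use the first term if $x\le N/\alpha$ and the second term
otherwise. The interval $(x,x+\lambda]$ contains at most $\lceil\lambda\rceil$
integers. If $x$ was a value of $\mathcal F$, it is now an integer, and the
interval contains $\lfloor\lambda\rfloor$ integers.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

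\begin{proof}
Suppose that $s<\frac45s_0$ is optimal. We first count the entries that round to
$s/2$ or $3s/2$, and then find three scales whose average loss is below
$\cL(s)$.

\paragraph{Notation}
For an entry of magnitude $y$, fix a nearest level $p$ of $s$ and put
\[
D_v(y)=d_v(y)-(y-p)^2,
\qquad\text{so that}\qquad
\cL(v)-\cL(s)=\sum_iD_v(|x_i|).
\]
Call the entry \emph{fine} if $p\in\{s/2,3s/2\}$, and \emph{coarse} otherwise.
Let $h$ be the number of fine entries.

We use two inequalities. First, if $c-r$ and $c+r$ are levels of $v$, with
$r>0$, then rounding $c+z$ to the nearer one gives
\begin{equation}\label{eq:mid}
d_v(c+z)\le(r-|z|)^2 .
\end{equation}
Second, a largest entry has $M\ge6s_0>6s$, so it rounds to $p=6s$. In particular
$h\le15$. For any level $\ell\ge6s$ of $v$,
\begin{equation}\label{eq:max}
D_v(M)\le(M-\ell)^2-(M-6s)^2\le-(\ell-6s)(12s_0-6s-\ell).
\end{equation}

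\paragraph{Counting the fine entries.}
The hypothesis gives $s_0<288$, hence $s_0\le256$ and $2s\in\mathcal S$. The
levels of $2s$ are $s\{0,1,2,3,4,6,8,12\}$. Thus $D_{2s}\le0$ on coarse entries.
A fine entry lies in $[0,2s]$, so it has $D_{2s}\le s^2/4$. Using
\eqref{eq:max} with $\ell=8s$, we obtain
$0\le\cL(2s)-\cL(s)\le hs^2/4-2s(12s_0-14s)$. Since $h$ is an integer,
\begin{equation}\label{eq:count}
h\ \ge\ h_0:=\lceil96\,s_0/s-112\rceil .
\end{equation}
As $h\le15$, this forces $s_0/s<\frac43$.

\paragraph{The remaining ratios.}
Measure the block and all scales in the power-of-two unit that makes $s$ and
$s_0$ integers, not both even. This multiplies all losses by one constant. By
\eqref{eq:scales}, the unit is at least $2^{-9}$, and whichever of $s,s_0$ is
odd is at most $15$. In particular $s\le15$.

With $\delta=s_0-s$, the condition $\frac54<s_0/s<\frac43$ reads
$3\delta<s<4\delta$, so $\delta\in\{2,3,4\}$. The value $\delta=4$ gives
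$(13,17)$, $(14,18)$ or $(15,19)$, all excluded by the choice of unit. Hence
\[
(s,s_0)\in\{(7,9),\ (10,13),\ (11,14)\}.
\]

\paragraph{One comparison.}
Put $u=s+1$ and $t=s_0+1$. These integers are at most $15$ and less than $2s$,
so they are FP8 scales. The point of this choice is that the level $4t$ lies at
or next to the midpoint $5u$ of the widest gap between levels of $u$. We bound
$F=D_u+D_t+D_{2s}$ on each kind of entry. The values of all constants below are
listed in Table~\ref{tab:values}.

\emph{(a) Fine entries.} Choose levels $p+\beta_u$ of $u$ and $p+\beta_t$ of $t$
as follows: take $u/2$ and $t/2$ if $p=s/2$, and take $3u/2$ and $t$ if
$p=3s/2$. Write $y=p+z$. As $p\pm s/2$ are levels of $2s$, \eqref{eq:mid} gives
\begin{align*}
F(y)&\le(s/2-|z|)^2+(z-\beta_u)^2+(z-\beta_t)^2-3z^2\\
&=s^2/4+\beta_u^2+\beta_t^2-s|z|-2(\beta_u+\beta_t)z .
\end{align*}
Since $2|\beta_u+\beta_t|\le5<s$, we get $F(y)\le A$, where $A$ is the larger of
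the two values of $s^2/4+\beta_u^2+\beta_t^2$.

\emph{(b) Coarse entries with $p\le4s$.} Let $v\in\{u,t\}$. If $y\le4v$, then
$y$ is within $v/2$ of a level of $v$. If $y>4v$, then $4v$ is closer to $y$
than $p$ is. In both cases $D_v(y)\le v^2/4$. Since $D_{2s}(y)\le0$, we get
$F(y)\le B_1:=(u^2+t^2)/4$.

\emph{(c) Coarse entries with $p=6s$.} Write $y=5u+z$, $\gamma=5u-4t$ and
$\eta=6s-5u$. Apply \eqref{eq:mid} to the levels $5u\pm u$ of $u$, and use the
level $4t$ of $t$. Since again $D_{2s}(y)\le0$,
\begin{align*}
F(y)&\le(u-|z|)^2+(z+\gamma)^2-2(z-\eta)^2\\
&=u^2+\gamma^2-2\eta^2-2u|z|+2(\gamma+2\eta)z .
\end{align*}
As $|\gamma+2\eta|\le u$, we get $F(y)\le B_2:=u^2+\gamma^2-2\eta^2$.

\emph{(d) A largest entry.} Adding \eqref{eq:max} for the levels $6u$, $6t$ and
$8s$ gives $F(M)\le-C$, where
\[
C=\sum_{\ell\in\{6u,\,6t,\,8s\}}(\ell-6s)(12s_0-6s-\ell).
\]

\begin{table}[ht]
\centering
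\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\toprule
$(s,s_0)$ & $(7,9)$ & $(10,13)$ & $(11,14)$\\
\midrule
$(u,t)$ & $(8,10)$ & $(11,14)$ & $(12,15)$\\
$(\beta_u,\beta_t)$ for $p=s/2$
  & $(\frac12,\frac32)$ & $(\frac12,2)$ & $(\frac12,2)$\\
$(\beta_u,\beta_t)$ for $p=3s/2$
  & $(\frac32,-\frac12)$ & $(\frac32,-1)$ & $(\frac32,-\frac32)$\\
$(\gamma,\eta)$ & $(0,2)$ & $(-1,5)$ & $(0,6)$\\
\midrule
$h_0$ & $12$ & $13$ & $11$\\
$A$ & $14.75$ & $29.25$ & $34.75$\\
$(B_1,B_2)$ & $(41,\,56)$ & $(79.25,\,72)$ & $(92.25,\,72)$\\
\midrule
$h_0A+(15-h_0)B$ & $345$ & $538.75$ & $751.25$\\
$C$ & $356$ & $788$ & $776$\\
\bottomrule
\end{tabular}
\caption{The constants in the proof of Lemma~\ref{lem:lower}, obtained by direct
substitution. Here $B=\max\{B_1,B_2\}$.}
\label{tab:values}
\end{table}

\paragraph{Summary}
Let $B=\max\{B_1,B_2\}$. Apply (d) to one largest entry and (a)--(c) to the
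other fifteen. Since $A\le B$ and $h\ge h_0$,
\[
\cL(u)+\cL(t)+\cL(2s)-3\cL(s)\ \le\ h_0A+(15-h_0)B-C\ <\ 0
\]
by the last two rows of Table~\ref{tab:values}. So one of $u$, $t$ and $2s$ has
strictly smaller loss than $s$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i) If $s>15\cdot2^{-9}$, then $s/2\in\mathcal S$ by \eqref{eq:scales}. Since
$s$ is the smallest optimal scale, Lemma~\ref{lem:upper} then forces
$s\le\frac{12}{7}\sbase$. This proves the first claim. If
$s\le\frac{12}{7}\sbase$, Lemma~\ref{lem:bits} with $m=3$, $x=\sbase$ and
$\alpha=\frac{12}{7}$ gives $I(s)-I(s_0)\le\lceil20/3\rceil=7$. If instead
$s\le15\cdot2^{-9}$ and $s_0\ge2^{-6}$, then $I(s)\le15$ and $I(s_0)\ge8$.

(ii) The first claim is Lemma~\ref{lem:lower}. For the second we may assume
$s<s_0$. Take $x=s$ and $\alpha=s_0/s<\frac43$ in the floor version of
Lemma~\ref{lem:bits}. Then $16(1-1/\alpha)<4$, so $I(s_0)-I(s)\le3$.
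\end{proof}

The last step uses only $s_0/s<\frac43$, which already follows from
\eqref{eq:count}. Thus the sweep range $[-3,7]$ rests on halving and doubling
alone, and the scales $u$ and $t$ are needed only for the sharp constant $4/5$.

\end{document}
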